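# The Dynamic Joint Replenishment Problem with Time-Invariant Minimum Order Quantities: A 5-Approximation and a Unique Games Lower Bound of 2

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study uncapacitated lot sizing without backlogging for several items that share a joint setup cost, where every item has its own time-invariant minimum order quantity. We give a deterministic polynomial algorithm that respects these quantities exactly and costs at most five times the optimum. Demands, linear holding costs and joint setup costs may vary over time, and time-invariant item setup costs may be added. The proof rests on a rounding theorem for single item plans. The same theorem yields the factor 5 for the one-warehouse multi-retailer problem with minimum retailer orders and non-negative echelon holding costs, and the factor $O(\log\log T)$ for monotone submodular and for routing costs over $T$ periods. Conversely, under the Unique Games Conjecture every factor below 2 is NP-hard to achieve if holding costs depend on item and period, even without item setup costs. With time-invariant setup costs in place of minimum order quantities, the factor 1.791 is known to be achievable.

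**Keywords:** lot sizing, minimum order quantity, joint replenishment, approximation algorithm, hardness of approximation

## 1 Introduction

Planners often replace the minor setup cost of an item by a minimum order quantity (MOQ). Starting from this observation, Okhrin and Richter (2010) solve the resulting single item problem efficiently. They also point out that such problems matter in practice because they occur as sub-problems of multi-item models. In the standard multi-item model, the joint replenishment problem (JRP), the minor setups are accompanied by a major setup that all items share. This raises two questions. What does the replacement of minor setup costs by MOQs do to the JRP? And how much do the single item sub-problems reveal about its optimum?

We answer both questions up to a constant factor. For time-invariant MOQs and minor setup costs, the sub-problems provide a lower bound and, in polynomial time, a solution that costs at most five times this bound. The guarantee is independent of the number of items, the horizon and the demands. On the other hand, the replacement has a price. With a constant major setup cost and holding costs that depend on item and period, the classical JRP can be approximated within 1.791. Under the Unique Games Conjecture, its MOQ counterpart is NP-hard to approximate within any factor below 2.

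Section 2 reviews earlier work and Section 3 states the model. Section 4 derives the lower bound from the sub-problems. Section 5 presents the rounding theorem, from which Section 6 obtains the algorithm. Section 7 treats two-level systems and general ordering costs. The hardness results follow in Section 8 and the conclusions in Section 9. All theorems are proven in the Appendix.

## 2 Literature Overview

The dynamic JRP extends the model of Wagner and Whitin (1958) to several items and is NP-hard (Arkin et al., 1989). Levi et al. (2006) obtained the approximation factor 2. It was lowered to 1.8 by Levi et al. (2008), who also cover the one-warehouse multi-retailer problem, and to 1.791 by Bienkowski et al. (2014). For submodular and routing costs, Nagarajan and Shi (2016) reduced the problem to covering time intervals with orders, and Bosman and Olver (2020) achieved the factor $O(\log\log T)$. We adopt the scheme of covering every interval that carries half an order in a linear relaxation. In the earlier work it is justified by serving each demand separately from the latest available order, which an MOQ does not permit.

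Single item problems with a constant MOQ are polynomially solvable, see Anderson and Cheah (1993), Okhrin and Richter (2010), Hellion et al. (2012) and Mehiri et al. (2026). For several items with a common capacity, Anderson and Cheah (1993) and Mercé and Fontan (2003) give heuristics, and Constantino (1998) derives valid inequalities. Porras and Dekker (2006) and Muriel et al. (2022) treat the JRP with MOQs under constant demand rates. Constant factors are known for facility location with lower bounds (Svitkina, 2010), but they rely on a symmetric metric, whereas stock moves only forward in time. We are not aware of an earlier constant factor guarantee for the JRP with MOQs and dynamic demand.

## 3 Problem Formulation

There are items $i=1,\dots,N$ and periods $t=1,\dots,T$. The problem is

$$\min\ \sum_{t}K_ty_t+\sum_{i,t}\,(k_ix_{it}+h_{it}I_{it}) \tag{1}$$

$$I_{it}=I_{i,t-1}+X_{it}-d_{it}\ge 0,\qquad I_{i0}=0, \tag{2}$$

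$$X_{it}=0\ \text{ if } x_{it}=0,\qquad X_{it}\ge L_i\ \text{ if } x_{it}=1, \tag{3}$$

$$x_{it}\le y_t,\qquad x_{it},y_t\in\{0,1\}. \tag{4}$$

The demands $d_{it}$, major setup costs $K_t$, minor setup costs $k_i$ and holding rates $h_{it}$ are non-negative rationals, and the MOQs $L_i$ are positive rationals. The variables $X_{it}$ and $I_{it}$ are the order quantity and the end-of-period inventory. If $k_i=0$, the MOQ replaces the minor setup cost completely.

As in Okhrin and Richter (2010), the problem is called *limited* if $I_{iT}=0$ is required for all items, and *unlimited* otherwise. In the limited problem we assume that the total demand of item $i$ is at least $L_i$. Unless stated otherwise, our results hold for both versions.

## 4 Sub-Problems

We fix one item and omit its index. Let $D_t=d_1+\dots+d_t$ and $D_0=0$.

**Definition.** A *plan* is a sequence of cumulative order quantities $S_0=0,S_1,\dots,S_T$ with $S_t\ge D_t$ and $S_t-S_{t-1}\in\{0\}\cup[L,\infty)$. In the limited problem we also require $S_T=D_T$. The plan *orders* in period $t$ if $S_t>S_{t-1}$, and its holding cost is $H(S)=\sum_th_t(S_t-D_t)$.

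The following reduction to polynomially many states is known (Anderson and Cheah, 1993; Mehiri et al., 2026). Let a plan $S$ order in periods $t_1<\dots<t_r$, put $t_{r+1}=T+1$, and define

$$b_0=0,\qquad b_j=\max\{b_{j-1}+L,\ D_{t_{j+1}-1}\}. \tag{5}$$

By induction, $b_j\le S_{t_j}$. Ordering up to $b_j$ in period $t_j$ therefore gives a plan that has the same order periods and nowhere exceeds $S$. Like the critical solution of Okhrin and Richter (2010), it uses lots of size $L$ except for lots that lead to zero inventory. Its values lie in

$$G=\{D_s+mL:\ s,m=0,\dots,T\}.$$

Plans with values in $G$ are the paths of an acyclic network of polynomial size with nodes $(t,S_t)$. Hence the cheapest plan that orders only in a prescribed set of periods is found by a shortest path computation.

A unit flow in this network decomposes into paths and thus describes a *random plan* with finitely many outcomes. For item $i$, the probability $x_{it}$ of an order in period $t$ and the expected holding cost $H_i$ are linear in the flow. With one unit flow for each item we obtain the linear program

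$$\min\Big\{\sum_tK_ty_t+\sum_{i,t}k_ix_{it}+\sum_iH_i\ :\ x_{it}\le y_t\ \text{ for all } i,t\Big\}. \tag{6}$$

It has polynomial size, and its value is a lower bound for (1)–(4). It is the Lagrangian bound obtained by dualising the restrictions $x_{it}\le y_t$.

## 5 Heavy Intervals

Rounding a solution of (6) forces some demand to be ordered earlier than planned. Under an MOQ, a very small shift of this kind can be expensive.

For example, let $L=1$, $h_t=1$, $d_t=1$ for $t<T$, and $d_T=2$. No inventory is needed. Now require $I_1\ge\eta$ for a small $\eta>0$. Without the MOQ this costs $\eta$. With the MOQ, the inventory cannot fall before period $T$ unless it has first reached 1, so the cost is at least $\min\{1,(T-1)\eta\}$.

For this reason we do not repair individual plans. We use the whole distribution to cut the cumulative demand into new lots.

**Definition.** Let $Z\ge L$. A *cut set* is a set $B\subseteq[0,Z]$ that contains $0$ and $Z$ and whose points are at least $L$ apart. For $v\in[0,Z]$ we write $\lceil v\rceil_B=\min\{b\in B:b\ge v\}$.

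**Theorem 1 (median rounding).** *For every random cut set $B$ with finitely many outcomes there is a random cut set $B'$ with the following property. Let $0\le u\le v\le Z$, and let $S$ be a random variable such that $S\in B$ and $S\ge u$ always hold, and $\Pr[S\ge v]\ge 1/2$. Then*

$$\mathbb E\lceil v\rceil_{B'}-u\ \le\ 5\,(\mathbb E S-u).$$

In our application $u$ is a cumulative demand and $S-u$ is an inventory. A level $v$ that the random plan reaches with probability one half can then be reached with certainty, at five times the expected inventory. One random set $B'$ does this for all periods at once.

**Definition.** An interval $W$ of periods is *heavy* for a random plan if its order probabilities satisfy $\sum_{t\in W}x_t\ge1/2$.

**Theorem 2 (heavy intervals).** *Let $S$ be a random plan, and let $P$ be any set of periods that meets all its heavy intervals. Then some plan $S'$ orders only in $P$ and satisfies $H(S')\le5\,\mathbb EH(S)$.*

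The condition on $P$ does not refer to quantities. Once (6) has been solved, the order periods can therefore be chosen without regard to the MOQs.

## 6 Solution Algorithm

The algorithm first fixes the joint order periods and then solves the sub-problems independently.

> **Step 1:** Compute an optimal solution of (6).
>
> **Step 2:** Find a set $P$ of periods of minimum cost $\sum_{t\in P}K_t$ that meets every interval $W$ with $\sum_{t\in W}y_t\ge1/2$.
>
> **Step 3:** For every item, find a plan of minimum holding and minor setup cost among those that order only in $P$.

**Theorem 3 (approximation guarantee).** *The algorithm runs in polynomial time and returns a feasible solution of (1)–(4) of cost at most*

$$2\sum_tK_ty_t+4\sum_{i,t}k_ix_{it}+5\sum_iH_i ,$$

*where $x$, $y$ and $H_i$ refer to the solution of Step 1. In particular, the cost is at most five times the value of (6), and hence at most five times the optimum.*

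## 7 Two-Level Problems and General Ordering Costs

In the *one-warehouse multi-retailer problem*, the index $i$ denotes a retailer. Its cumulative receipts $S_{it}$ form a plan with MOQ $L_i$, and a delivery in period $t$ costs $k_{it}\ge0$.

The cumulative purchases $S^0_{it}$ of the warehouse for retailer $i$ start at zero, do not decrease and satisfy $S^0_{it}\ge S_{it}$. The warehouse has no MOQ and pays $K_t$ if it buys anything in period $t$. The holding cost is

$$\sum_{i,t}\big[h^0_{it}(S^0_{it}-D_{it})+h_{it}(S_{it}-D_{it})\big]$$

with echelon rates $h^0_{it},h_{it}\ge0$.

**Theorem 4 (two levels).** *This problem has a deterministic polynomial 5-approximation algorithm.*

Next, we return to one level and replace the setup costs in (1) by a cost $F(J)$ for ordering the item set $J$ in a period. The function $F$ is monotone and subadditive, with $F(\emptyset)=0$. The main examples are submodular functions, given by a value oracle, and *routing costs*. In the latter case $F(J)$ is the length of a shortest tour through a depot and the points $J$ of a metric space. Relaxation (6) becomes

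$$\min\Big\{\sum_{t,J}F(J)y_t^J+\sum_iH_i\ :\ x_{it}\le\sum_{J\ni i}y_t^J,\ \ y\ge0\Big\}. \tag{7}$$

**Definition.** Let a family of intervals be given for every item. A *fractional cover* is a vector $y\ge0$ with $\sum_{t\in W}\sum_{J\ni i}y^J_t\ge1$ for every item $i$ and each of its intervals $W$. A *$\rho$-rounding* turns any fractional cover into sets $J_1,\dots,J_T$ such that $i\in\bigcup_{t\in W}J_t$ for all these pairs $(i,W)$ and $\sum_tF(J_t)\le\rho\sum_{t,J}F(J)y_t^J$.

**Theorem 5 (general ordering costs).** *Given a polynomial $\rho$-rounding, every solution of (7) can be turned in polynomial time into a solution that respects all MOQs and costs at most $\max\{2\rho,5\}$ times as much. In particular, the problem with MOQs has a polynomial $O(\log\log T)$-approximation algorithm for monotone submodular costs, and a randomised one for routing costs.*

## 8 Limits of Approximation

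Without MOQs and minor setup costs, (1)–(4) is a shortest path problem over the joint order periods. The MOQs alone make it hard.

**Theorem 6 (unit costs).** *The limited problem is strongly NP-hard even if $K_t=1$, $k_i=0$ and $h_{it}=1$ for all $i$ and $t$.*

**Theorem 7 (lower bound).** *Assume the Unique Games Conjecture. For every $\varepsilon>0$ it is NP-hard to approximate (1)–(4) within the factor $2-\varepsilon$. This holds even if $K_t$ is constant, all $k_i$ are zero and all $L_i$ are equal, with holding rates that depend on item and period.*

The 1.791-approximation of Bienkowski et al. (2014) allows such holding rates, together with arbitrary time-invariant major and minor setup costs. Under the conjecture and $\mathrm P\ne\mathrm{NP}$, the JRP with MOQs is therefore strictly harder to approximate than the JRP with the setup costs they replace.

Two simple constructions for the limited problem show why we consider time-invariant MOQs for individual items.

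a) Suppose that the MOQ may depend on the period. An item with one unit of demand in period $T$, no holding cost and $L_{it}\in\{1,2\}$ can be ordered exactly in the periods with $L_{it}=1$. The problem then contains set cover.

b) Suppose that a minimum is also imposed on the total quantity of every joint order. Given positive integers $a_i$ with sum $2A$, take $T=2$, no setup costs and the joint minimum $A+1$. Create items with the single demand $d_{i2}=L_i=a_i$ and no holding cost. Add two items with MOQ 1 and holding rate 1, having one unit of demand in period 1 and in period 2, respectively. Cost zero is attainable exactly if some of the $a_i$ sum to $A$. Hence no finite factor is achievable unless $\mathrm P=\mathrm{NP}$.

## 9 Conclusions

With time-invariant minimum order quantities and minor setup costs, the single item sub-problems determine the optimum of the joint replenishment problem up to the factor 5. They also lead to a solution of that quality. Theorem 2 separates the choice of order periods from the choice of lot sizes, so rounding methods designed for models without MOQs can be reused. Under the Unique Games Conjecture and $\mathrm P\ne\mathrm{NP}$, the best achievable factor lies between 2 and 5.

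We have not determined this factor exactly, nor tested the algorithm numerically. It also remains open whether an approximation scheme exists for time-invariant costs.

## Appendix

**Proof of Theorem 1.**

Scale the quantities so that $L=1$. Let $\mu(A)=\mathbb E|B\cap A|$ and $\bar n=\mu[0,Z]$. The measure $\mu$ has finite support and mass 1 at each of $0$ and $Z$. It has mass at most 1 on every closed interval shorter than 1. For $0\le n<\bar n$ let $\psi(n)=\min\{w:\mu[0,w]>n\}$. Then

$$\psi(n)>w\iff n\ge\mu[0,w],\qquad \psi(n)\ge w\iff n\ge\mu[0,w). \tag{8}$$

If $n+1<\bar n$, the interval $[\psi(n),\psi(n+1)]$ has mass greater than 1. Hence $\psi(n+1)-\psi(n)\ge1$.

a) *Candidates.* We sample $\mu$ systematically at twice its density. Draw $\theta$ uniformly from $[0,1/2)$. Put $n_j=\theta+j/2$ and $z_j=\psi(n_j)$ for $j=0,\dots,J$, where $J$ is the last index with $n_J<\bar n$. Then $z_0=z_1=0$ and $z_{J-1}=z_J=Z$. The gaps $g_j=z_j-z_{j-1}\ge0$ satisfy $g_j+g_{j+1}\ge1$.

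b) *Selection.* Let

$$m(g)=\min\{1,\max\{0,(7-8g)/6\}\}.$$

This function is non-increasing and satisfies $m(g)+m(1-g)=1$. Therefore $m(g_j)+m(g_{j+1})\le1$.

Draw $\xi$ uniformly from $(0,1)$, independently of $\theta$. Among the indices $1,\dots,J$, select an odd $j$ if $\xi<m(g_j)$ and an even $j$ if $1-\xi<m(g_j)$. Given $\theta$, index $j$ is selected with probability $m(g_j)$. In particular, $1$ and $J$ are always selected. Two adjacent indices are never both selected, so the selected points $z_j$ form a cut set.

Between any two consecutive selected points $a<b$, insert those of the points $b-1,b-2,\dots$ that are at least $a+1$. The result is the cut set $B'$. Within $[a,b]$, its first gap is shorter than 2 and all other gaps equal 1.

c) *Distance from a candidate to $B'$.* Suppose that $j\ge1$ is not selected. Let $a$ and $b$ be the points of the nearest selected indices below and above $j$, so that $a\le z_{j-1}\le z_j\le b$. If $z_j$ lies in the first gap of $B'$ in $[a,b]$, then

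$$\lceil z_j\rceil_{B'}-z_j<a+2-z_j\le2-g_j.$$

Otherwise this distance is less than 1. For every $\theta$ and every $j\ge1$ we obtain

$$\mathbb E_\xi\lceil z_j\rceil_{B'}-z_j\le(1-m(g_j))\max\{1,2-g_j\}\le\tfrac32g_j. \tag{9}$$

The last inequality is clear for $g_j\le1/8$ and for $g_j\ge1$. In between, it follows from $1-m(g)\le(8g-1)/6$ and

$$9g-(8g-1)(2-g)=2(2g-1)^2\ge0.$$

d) *A candidate above $v$.* Now let $u$, $v$ and $S$ be given. Put

$$n^*=\max\{\mu[0,v),\ \mu[0,u)+\tfrac12\}.$$

Since $1/2\le n^*\le\bar n-1/2$, there is a unique index $j\in\{1,\dots,J\}$ with $n_j\in[n^*,n^*+1/2)$. This index does not depend on $\xi$, and $n_j$ is uniform on that interval. By (8), $z_j\ge v$ and $z_{j-1}\ge u$. We claim that

$$\Pr[z_j>w]\le2\Pr[S>w]\qquad\text{for all } w\ge u. \tag{10}$$

For $w<v$ the right-hand side is at least 1. For $w\ge v$, relation (8) gives

$$\Pr[z_j>w]\le2\max\{0,\ n^*+\tfrac12-\mu[0,w]\}=2\max\{0,\ \tfrac12-\mu[v,w],\ 1-\mu[u,w]\}.$$

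Because $S\in B$, we have

$$\mu[v,w]\ge\Pr[v\le S\le w]\ge\tfrac12-\Pr[S>w],\qquad \mu[u,w]\ge1-\Pr[S>w].$$

This proves (10). Integration over $w$ yields $\mathbb Ez_j-u\le2(\mathbb ES-u)$.

Finally, $\lceil v\rceil_{B'}\le\lceil z_j\rceil_{B'}$ and $g_j\le z_j-u$. With (9) we conclude that

$$\mathbb E\lceil v\rceil_{B'}-u\le\tfrac52(\mathbb Ez_j-u)\le5(\mathbb ES-u).\qquad\square$$

**Proof of Theorem 2.**

In the limited problem let $Z=D_T$. In the unlimited problem let $Z$ exceed the largest possible value of $S_T$ by $L$. Then $B=\{S_0,\dots,S_T,Z\}$ is a random cut set. Take $B'$ from Theorem 1.

For $t=0,\dots,T$ let $e(t)$ be the largest $s\in\{t,\dots,T\}$ such that $P$ contains no period of $(t,s]$. Define

$$S'_t=\lceil D_{e(t)}\rceil_{B'}.$$

The interval $(t,e(t)]$ is not heavy. With probability greater than $1/2$, the plan $S$ therefore does not order in it, and in that case $S_t=S_{e(t)}\ge D_{e(t)}$. For $t=0$ this shows $D_{e(0)}=0$, so $S'_0=0$.

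The sequence $S'$ is non-decreasing, has its values in a cut set and satisfies $D_t\le S'_t\le Z$. Hence it is a plan. If $t\notin P$, then $e(t-1)=e(t)$, so $S'$ orders only in $P$.

Theorem 1, applied to $u=D_t$, $v=D_{e(t)}$ and the variable $S_t$, gives $\mathbb ES'_t-D_t\le5(\mathbb ES_t-D_t)$. Multiplying by $h_t$ and summing, we get $\mathbb EH(S')\le5\,\mathbb EH(S)$. Some outcome of $S'$ satisfies this bound. $\square$

**Proof of Theorem 3.**

The covering problem of Step 2 has an interval matrix, which is totally unimodular. It can thus be solved as a linear program. The vector $2y$ is feasible for this program, so $\sum_{t\in P}K_t\le2\sum_tK_ty_t$. Steps 1 and 3 are polynomial by Section 4.

Fix an item $i$. Since $x_{it}\le y_t$, the set $P$ meets all heavy intervals of the item. Let $P_i\subseteq P$ be inclusion-minimal with this property. Every $p\in P_i$ has a heavy interval $W_p$ with $W_p\cap P_i=\{p\}$. A period can lie in $W_p$ only if $p$ is its nearest element of $P_i$ on the left or on the right, so it lies in at most two of these intervals. Hence

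$$\tfrac12|P_i|\le\sum_{p\in P_i}\sum_{t\in W_p}x_{it}\le2\sum_tx_{it}.$$

By Theorem 2, some plan orders only in $P_i$ and costs at most $4k_i\sum_tx_{it}+5H_i$. The plan found in Step 3 is no more expensive. $\square$

**Proof of Theorem 4.**

For a set $P$ of periods, let $e_P$ denote the function $e$ from the proof of Theorem 2. Consider any solution in which the warehouse buys in the periods $P$, and fix a retailer. Replace $S$ by the plan (5), and then replace $S^0_t$ by $S_{e_P(t)}$. No cumulative quantity increases, the delivery periods are unchanged, and the warehouse still buys only in $P$. Afterwards:

- both sequences have values in $G$;
- $S^0$ rises in period $t$ only if $S^0_{t-1}=S_{t-1}$;
- $S^0_T=S_T$.

Feasible pairs with these properties are the paths of a polynomial network with nodes $(t,S_t,S^0_t)$. On every path, each $S^0_t$ belongs to $\{S_0,\dots,S_T\}$.

Solve the analogue of (6) on these networks. Here $x_{it}$ is the probability of a delivery to retailer $i$, and $y_t$ bounds, for each $i$, the probability that $S^0_i$ rises in period $t$.

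Choose a cheapest set $P_0$ that meets all intervals of $y$-weight at least $1/4$. For each $i$, choose a cheapest set $P_i$ that meets all intervals of $x_i$-weight at least $1/4$. By total unimodularity, these sets cost at most four times the fractional setup costs.

Fix $i$, write $e_0=e_{P_0}$ and $e_i=e_{P_i}$, and take $B'$ as in the proof of Theorem 2. Define

$$S'_t=\lceil D_{e_i(t)}\rceil_{B'},\qquad S'^{\,0}_t=S'_{e_0(t)}=\lceil D_{e_i(e_0(t))}\rceil_{B'}.$$

That proof applies to $S'$ unchanged. Moreover, with probability greater than $1/2$, the sequence $S^0$ does not rise in $(t,e_0(t)]$ and $S$ does not rise in $(e_0(t),e_i(e_0(t))]$. In that case $S^0_t\ge D_{e_i(e_0(t))}$. This gives $S'^{\,0}_0=0$. Since $S^0_t\in B$, Theorem 1 also gives

$$\mathbb ES'^{\,0}_t-D_t\le5(\mathbb ES^0_t-D_t).$$

The new pair is feasible, and it orders only in $P_i$ and $P_0$, respectively. Its expected holding cost is at most five times the fractional one. A shortest path restricted to these order periods is at least as good. $\square$

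**Proof of Theorem 5.**

If $y$ belongs to a solution of (7), then $2y$ is a fractional cover of the heavy intervals of all items. Round it to sets $J_t$. For each item, $\{t:i\in J_t\}$ meets all heavy intervals. By Theorem 2, a shortest path restricted to these periods has holding cost at most $5H_i$. As $F$ is monotone, the ordering cost is at most $2\rho\sum_{t,J}F(J)y^J_t$.

For submodular and for routing costs, Bosman and Olver (2020) give polynomial $O(\log\log T)$-roundings, the second one in expectation. It remains to solve (7) within a constant factor.

The columns $y^J_t$ give dual restrictions of the form $\sum_{i\in J}p_{it}\le F(J)$, exactly as without MOQs. These can be separated exactly for submodular costs and up to a constant factor for routing costs (Nagarajan and Shi, 2016). The other dual restrictions are polynomial in number. They have non-negative right-hand sides, so they remain valid when a dual solution is scaled down. The usual ellipsoid argument therefore gives a constant factor solution of (7) with polynomial support. $\square$

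**Proof of Theorem 6.**

We reduce from vertex cover on a graph with $n$ vertices and at least one edge. Let $T=2n+1$ and identify the vertices with the periods $n+2,\dots,2n+1$.

For each edge $\{u,v\}$ with $u<v$, create an item with $L=u-1$. It has demand $L$ in periods $1$ and $v$, and demand $v-u<L$ in period $u$. Its total demand is below $3L$, so it is ordered in period 1 and at most once more.

Let $c_{uv}=L(v-u)$, and let $s\le v$ be the last order period of the item. For $s=u$ and for $s=v$, the least holding cost is $c_{uv}$. For $s<u$ it is at least $L(v-s)\ge c_{uv}+1$. For $u<s<v$ it is at least $c_{uv}+L(v-s)\ge c_{uv}+1$.

An edge without a joint order at either end thus causes an extra cost at least as large as one major setup. Hence the optimum equals $1+\sum c_{uv}$ plus the size of a minimum vertex cover. $\square$

**Proof of Theorem 7.**

Part b) is the construction specific to MOQs. The other parts use the long code method (Khot et al., 2007) and the idea of deriving hardness from an integrality gap instance of a covering problem (Kumar et al., 2011).

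a) *Tools.* A unique game consists of a bipartite graph $(U,V,E)$, regular on each side, and permutations $\pi_{uv}$ of $\{1,\dots,R\}$. A labelling $\sigma$ satisfies the edge $uv$ if $\sigma(v)=\pi_{uv}(\sigma(u))$.

We use the conjecture of Khot (2002) in its standard regular form. For every $\eta>0$ there is an $R\ge1/\eta$ for which it is NP-hard to distinguish games where a fraction $1-\eta$ of the edges can be satisfied from games where at most a fraction $\eta$ can. For $\omega\in\mathbb Z_q^R$, define $\pi\omega$ by $(\pi\omega)_{\pi(j)}=\omega_j$.

For $f:\mathbb Z_q^R\to[0,1]$, let $\mathrm{Inf}^{\le\ell}_j(f)$ be the degree-$\ell$ influence of coordinate $j$. It is convex in $f$ and at most 1, and its sum over $j$ is at most $\ell$.

For $q\ge4$, adding a uniform element of $\{-1,0,1\}$ is a symmetric Markov operator on $\mathbb Z_q$ whose non-trivial eigenvalues have modulus below 1. Theorem 3.1 of Dinur et al. (2009) therefore yields:

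> $(*)$ For $q\ge4$ and $\delta>0$ there are $\gamma,\tau>0$ and $\ell$, independent of $R$, with the following property. If $f,g:\mathbb Z_q^R\to[0,1]$ have means at least $\delta$ and $\mathrm{Inf}^{\le\ell}_j(f)<\tau$ for all $j$, then $\mathbb E[g(\omega)f(\omega+\zeta)]\ge\gamma$, where $\omega\in\mathbb Z_q^R$ and $\zeta\in\{-1,0,1\}^R$ are uniform and independent.

b) *Test items.* Fix $q\ge4$, $Q=q^2$ and an integer $M\ge2$. The horizon consists of period 1 followed by *blocks*. Each block has $Q$ periods called *slots*, followed by three *service periods*. A *window* is an interval of slots in one block.

A *test item* is specified by a price $w\in(0,1]$ and a chronological sequence of windows in distinct blocks. The sequence is divided into $Q$ non-empty consecutive groups, the *epochs* $1,\dots,Q$. Every window of epoch $e$ carries an integer *reach* $r\ge e$.

A set $C\subseteq\{1,\dots,Q\}$ *repairs* a set $P$ of periods if the following holds: whenever $P$ misses a window of epoch $e$ with reach $r<Q$, the set $C$ meets $[e,r]$.

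The item has $L=1$. Its demands and holding rates are zero, with the following exceptions.

- Period 1 has demand 1.
- For a window of epoch $e$ with reach $r$, the period just before the window is a *window guard* with holding rate $M^{2e}$. The last slot of the window has demand $M^{-2r-1}$. The first service period of its block has demand $1-M^{-2r-1}$.
- In the block of the last window of epoch $e$, the first two service periods are the *reset guards* of $e$, with holding rate $w$. The second and third service periods have demand 1 each.

Cutting the horizon after every guard divides it into stretches, each of total demand 1. If the inventory at a guard is below 1, the next stretch needs an order. The inventory at the next guard is then at least as large.

*Claim 1. If a plan orders only in $P$ and has holding cost below $M$, then this cost is at least $w|C|$ for some $C$ that repairs $P$.*

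Let $C$ consist of the epochs with inventory at least 1 at one of their reset guards. The holding cost is at least $w|C|$. At every window guard the inventory is below 1, because the rate there exceeds $M$.

Suppose that $P$ misses a window of epoch $e$ with reach $r<Q$, and that $C\cap[e,r]=\emptyset$. The inventory at the guard of this window is at least $M^{-2r-1}$. It does not decrease from guard to guard up to the first guard of epoch $r+1$. There it costs at least $M^{2r+2}M^{-2r-1}=M$, a contradiction.

*Claim 2. Let $P$ contain period 1 and all service periods, and let $C$ repair $P$, with $Q\in C$. Then some plan with zero final inventory orders only in $P$ and has holding cost at most $w|C|$ plus $1/M$ per guard.*

We prescribe the inventory at the guards. For $e\in C$, it is 1 at the first reset guard and 0 at the second. At any other guard, consider the missed windows whose guards occur after the latest preceding reset guard of an epoch in $C$ (or from the start, if there is none), up to and including the current guard. Prescribe the largest of their values $M^{-2r-1}$, or 0 if there is no such window.

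These inventories never decrease, except from 1 to 0. Each stretch therefore needs either no order or a quantity of at least 1. We place the orders as follows.

- In a stretch without a window, order in its demand period, which belongs to $P$.
- In a stretch whose window meets $P$, order in a period of $P$ inside the window.
- If the window is missed, the prescribed stock covers its small demand. Order in the first service period of its block.

Since $C$ repairs $P$, every missed window counted at a window guard of epoch $e'$ has reach at least $e'$. That guard costs at most $M^{2e'}M^{-2e'-1}=1/M$. A reset guard of an epoch outside $C$ also costs at most $1/M$. This proves Claim 2.

c) *The instance.* Take a complete ordered $Q$-ary tree of height $q^4$. Create one block $(\lambda,v,\omega)$ for every leaf $\lambda$, every $v\in V$ and every $\omega\in\mathbb Z_q^R$. Arrange the blocks in the left-to-right order of their leaves. In every period, the major setup cost is the reciprocal of the number of blocks.

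A *shape* is an interval $W=\{p+1,\dots,p+a\}\subseteq\{1,\dots,Q\}$ of length $1\le a\le q$. It determines a window in every block. Let $\Lambda$ be the number of pairs $(\lambda,W)$, and choose the constants in the following order:

- $\delta=1/(3q\Lambda)$, and then $\gamma,\tau,\ell$ from $(*)$;
- an integer $\kappa\ge1$ with $(1-\gamma)^\kappa\le\delta$, and $\nu=\kappa\Lambda$;
- $\eta$ so small that $\eta<\delta\tau^2/(4\ell)$, $\ \nu\eta Q\le1$ and $\nu^23^{-1/\eta}\le1/q$.

The items are defined by a random experiment. Choose a uniform leaf, and let $z$ be a uniform one of its $q^4$ proper ancestors. Choose $u\in U$ and $\omega\in\mathbb Z_q^R$ uniformly. Then, for every $e=1,\dots,Q$, every leaf $\lambda$ in the subtree of the $e$-th child of $z$ and every shape $W=\{p+1,\dots,p+a\}$, make $\kappa$ independent draws.

A draw consists of a uniform neighbour $v$ of $u$ and a uniform $\zeta\in\{-1,0,1\}^R$. It adds to epoch $e$ the window $W$ of the block

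$$\big(\lambda,\ v,\ \pi_{uv}(\omega+(p+a-e)\mathbf 1+\zeta)\big),\qquad\text{with reach } r=e+q+1-a. \tag{11}$$

There are at most $\nu$ draws. The probability that two of them give the same block is at most $\nu^23^{-R}\le1/q$. Every outcome with distinct blocks becomes one test item, whose price $w$ is the probability of that outcome.

Let $M$ be the larger of $4q$ and the total number of guards of all items. Since $q$, $\nu$ and $R$ are constants, the instance is constructed in polynomial time.

d) *If a labelling $\sigma$ satisfies a fraction $1-\eta$ of the edges, the optimum is at most $2q+7$.*

Let $P$ contain period 1, all service periods and, in each block $(\lambda,v,\omega)$, the $q$ slots congruent to $\omega_{\sigma(v)}$ modulo $q$. The setup cost is at most $q+4$.

Consider an item all of whose drawn edges are satisfied, and let $m=\omega_{\sigma(u)}$. Let $C$ consist of $Q$ and the epochs congruent to $m$ modulo $q$, so that $|C|\le q+1$. We show that $C$ repairs $P$.

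Take a window (11) with $r<Q$ and $C\cap[e,r]=\emptyset$. Then $m$ is congruent to an integer in $[r+1,e+q-1]$. Hence $m+p+a-e$ is congruent to an integer in $[p+2,p+a-1]$. In the block of this window, $P$ contains all slots congruent to $m+p+a-e+\zeta_{\sigma(u)}$, and one of them lies in $W$. So the window is not missed.

The remaining items have total price at most $\nu\eta$, and for them we take $C=\{1,\dots,Q\}$. By Claim 2, the total holding cost is at most $(q+1)+\nu\eta Q+1\le q+3$. This solution is feasible for both the limited and the unlimited problem.

e) *If no labelling satisfies more than a fraction $\eta$ of the edges, every solution costs at least $(1-1/q)(1-3/q)(4q-14)$.*

We may assume that the solution costs less than $4q\le M$. Let $P$ be its set of order periods. For a fixed pair $(\lambda,W)$, let $f_v(\omega)=1$ if $P$ misses the window $W$ of the block $(\lambda,v,\omega)$, and $f_v(\omega)=0$ otherwise. Let $f_u(\omega)$ be the average of $f_v(\pi_{uv}\omega)$ over the neighbours $v$ of $u$. Call the pair *open* for $u$ if $\mathbb Ef_u\ge\delta$.

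*Open pairs are detected.* For a fixed pair, less than a fraction $\delta$ of the vertices $u$ have a coordinate $j$ with $\mathrm{Inf}_j^{\le\ell}(f_u)\ge\tau$. To see this, label each such $u$ with such a coordinate $j$. By convexity, at least a fraction $\tau/2$ of its neighbours satisfy $\mathrm{Inf}^{\le\ell}_{\pi_{uv}(j)}(f_v)\ge\tau/2$. Each $v$ has at most $2\ell/\tau$ coordinates of influence at least $\tau/2$, and we label it with a random one of them, if there is any. If the vertices $u$ in question made up a fraction $\delta$ or more, the expected fraction of satisfied edges would be at least $\delta\tau^2/(4\ell)>\eta$.

Now let $u$ have no such coordinate, and let the pair be open for $u$. The set

$$\{\omega':\ \mathbb E_\zeta f_u(\omega'+\zeta)<\gamma\}$$

has density below $\delta$, since otherwise its indicator $g$ would contradict $(*)$. The point $\omega+(p+a-e)\mathbf 1$ in (11) is uniform. If it lies outside this set, each of the $\kappa$ draws for the pair gives a missed window with probability at least $\gamma$.

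Given $z$, a fixed pair below $z$ is therefore open without producing a missed window with probability at most $3\delta$. By the union bound, with probability at least $1-1/q$ every open pair below $z$ produces a missed window.

*Most nodes are flat.* For a given $u$, let $a(\lambda)\in\{0,\dots,q\}$ be the greatest length of a shape that is open at $\lambda$, or 0 if there is none. For an inner node, let $a$ be the maximum over the leaves below it. Call an inner node *flat* if all its children have the same value of $a$.

Along a random path from the root to a leaf, $a$ never increases, so it drops at most $q$ times. At a node that is not flat, it drops with probability at least $1/Q$. The expected number of such nodes on the path is thus at most $qQ=q^3$. Hence $z$ is flat with probability at least $1-1/q$.

Call an outcome of the experiment *good* if its blocks are distinct, $z$ is flat, and every open pair below $z$ produces a missed window. Good outcomes have probability at least $1-3/q$.

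*Setup cost.* Let $\varphi(a)=Q/(a+1)-1$ for $a<q$, and $\varphi(q)=0$. The setup cost is at least the average number of slots of $P$ per block. By regularity, a uniform block is obtained from uniform $\lambda$, $u$ and $\omega$ and a uniform neighbour $v$ of $u$.

Fix $u$ and $\lambda$ with $a(\lambda)=a<q$. No shape of length $a+1$ is open at $\lambda$. With probability at least $1-Q\delta\ge1-1/q$, the set $P$ therefore meets all windows of this length in the block. It then contains at least $\varphi(a)$ of its slots. Since $\varphi$ is non-increasing, and $a(\lambda)\le a(z)$ for every ancestor $z$ of $\lambda$, the setup cost is at least

$$(1-1/q)\,\mathbb E\varphi(a(z)).$$

*Holding cost.* Let $\chi(a)=Q/(q+2-a)-1$ for $a\ge1$, and $\chi(0)=0$. In a good outcome with $a(z)=a\ge1$, every epoch contains a missed window of length $a$. By (11), a set $C$ that repairs $P$ must then meet every interval of $b=q+2-a$ consecutive epochs within $[1,Q-1]$. Hence

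$$|C|\ge\lfloor(Q-1)/b\rfloor\ge\chi(a).$$

By Claim 1, the total holding cost is at least $\mathbb E[\chi(a(z))\mathbf 1_{\text{good}}]$.

*Total cost.* Both $\varphi$ and $\chi$ are non-negative. For $1\le a<q$,

$$\varphi(a)+\chi(a)=q^2\Big(\frac1{a+1}+\frac1{q+2-a}\Big)-2\ \ge\ \frac{4q^2}{q+3}-2\ \ge\ 4q-14.$$

For $a=0$ and $a=q$ the sum equals $q^2-1$ and $q^2/2-1$, respectively, and both are at least $4q-14$. Adding the two cost bounds over the good outcomes proves e).

The ratio of the bounds in e) and d) tends to 2 as $q\to\infty$, which proves the theorem. $\square$

## References

[1] Anderson, E.J., Cheah, B.S., 1993. Capacitated lot-sizing with minimum batch sizes and setup times. International Journal of Production Economics 30–31, 137–152.

[2] Arkin, E., Joneja, D., Roundy, R., 1989. Computational complexity of uncapacitated multi-echelon production planning problems. Operations Research Letters 8, 61–66.

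[3] Bienkowski, M., Byrka, J., Chrobak, M., Jeż, Ł., Nogneng, D., Sgall, J., 2014. Better approximation bounds for the joint replenishment problem. Proceedings of SODA 2014. arXiv:1307.2531.

[4] Bosman, T., Olver, N., 2020. Improved approximation algorithms for inventory problems. Proceedings of IPCO 2020. arXiv:1912.00101.

[5] Constantino, M., 1998. Lower bounds in lot-sizing models: a polyhedral study. Mathematics of Operations Research 23, 101–118.

[6] Dinur, I., Mossel, E., Regev, O., 2009. Conditional hardness for approximate coloring. SIAM Journal on Computing 39, 843–873. Theorem numbering as in arXiv:cs/0504062.

[7] Hellion, B., Mangione, F., Penz, B., 2012. A polynomial time algorithm to solve the single-item capacitated lot sizing problem with minimum order quantities and concave costs. European Journal of Operational Research 222, 10–16.

[8] Khot, S., 2002. On the power of unique 2-prover 1-round games. Proceedings of STOC 2002, 767–775.

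[9] Khot, S., Kindler, G., Mossel, E., O'Donnell, R., 2007. Optimal inapproximability results for MAX-CUT and other 2-variable CSPs? SIAM Journal on Computing 37, 319–357.

[10] Kumar, A., Manokaran, R., Tulsiani, M., Vishnoi, N.K., 2011. On LP-based approximability for strict CSPs. Proceedings of SODA 2011.

[11] Levi, R., Roundy, R., Shmoys, D., 2006. Primal-dual algorithms for deterministic inventory problems. Mathematics of Operations Research 31, 267–284.

[12] Levi, R., Roundy, R., Shmoys, D., Sviridenko, M., 2008. A constant approximation algorithm for the one-warehouse multiretailer problem. Management Science 54, 763–776.

[13] Mehiri, E.-M., Absi, N., Suzanne, E., 2026. Grid theory and polynomiality in dynamic lot-sizing. arXiv:2610.03559.

[14] Mercé, C., Fontan, G., 2003. MIP-based heuristics for capacitated lotsizing problems. International Journal of Production Economics 85, 97–111.

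[15] Muriel, A., Chugh, T., Prokle, M., 2022. Efficient algorithms for the joint replenishment problem with minimum order quantities. European Journal of Operational Research 300.

[16] Nagarajan, V., Shi, C., 2016. Approximation algorithms for inventory problems with submodular or routing costs. Mathematical Programming 160, 225–244.

[17] Okhrin, I., Richter, K., 2010. The linear dynamic lot size problem with minimum order quantities. Discussion Paper No. 283, European University Viadrina Frankfurt (Oder).

[18] Porras, E., Dekker, R., 2006. An efficient optimal solution method for the joint replenishment problem with minimum order quantities. European Journal of Operational Research 174, 1595–1615.

[19] Svitkina, Z., 2010. Lower-bounded facility location. ACM Transactions on Algorithms 6(4), Article 69.

[20] Wagner, H.M., Whitin, T.M., 1958. Dynamic version of the economic lot size model. Management Science 5, 89–96.
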